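# A Short Proof of the Metric Subregularity Criterion for Piecewise Linear Mappings between Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a single-valued mapping between real Banach spaces that is continuous and affine on each of finitely many convex polyhedra covering its domain space. Zheng, Sun and Tang proved that $G$ is boundedly metrically subregular at every point of its graph if and only if it is metrically subregular at one such point, if and only if it has the L-closed range property. We give a short self-contained proof, whose main tool is the open mapping theorem. It uses neither Robinson's theorem nor Hoffman's error bound nor duality. We also show that the L-closed range property is equivalent to the closedness of the range of $G$.

*Keywords:* Piecewise linear mapping, metric subregularity, closed range, active constraint.

*2020 Mathematics Subject Classification:* 49J53, 47A05, 90C31.

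## 1. Introduction

A continuous linear operator between Banach spaces admits a linear error bound exactly when its range is closed. This paper concerns the corresponding fact for piecewise linear mappings.

Throughout, $X$ and $Y$ are real Banach spaces and $\mathcal L(X,Y)$ is the space of continuous linear operators from $X$ to $Y$. We write $B(x,\delta)$ for an open ball and $B_X$ for the closed unit ball, and we put $d(x,\emptyset)=+\infty$. A *convex polyhedron* in $X$ is a set of the form

$$P=\{x\in X:\ \langle x_j^*,x\rangle\le t_j,\ j=1,\dots,m\} \tag{1}$$

with $x_j^*\in X^*$ and $t_j\in\mathbb R$. A mapping $G:X\to Y$ is *piecewise linear* if there are nonempty convex polyhedra $P_i$, operators $T_i\in\mathcal L(X,Y)$ and vectors $b_i\in Y$ such that

$$X=\bigcup_{i=1}^nP_i\quad\text{and}\quad G(x)=T_ix+b_i\quad\forall x\in P_i,\ i=1,\dots,n. \tag{2}$$

It is *metrically subregular* at $(x_0,G(x_0))$ if, for some $\kappa>0$, the inequality $d(x,G^{-1}(G(x_0)))\le\kappa\|G(x_0)-G(x)\|$ holds for all $x$ near $x_0$.

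In finite dimensions, piecewise linear mappings are metrically subregular everywhere by a theorem of Robinson [7], which builds on work of Walkup and Wets [9]. For general Banach spaces, Zheng, Sun and Tang [10, Theorem 3.3] proved that the following properties of a piecewise linear mapping $G$ are equivalent:

- $G$ has the L-closed range property (defined in Section 3);
- for each $y\in G(X)$, a linear error bound for the equation $G(x)=y$ holds on every set $G^{-1}(y)+rB_X$;
- for each $y\in G(X)$, such a bound holds on every ball;
- $G$ is metrically subregular at some point of its graph.

Their proof starts from a splitting of $G$ into a linear part and a finite dimensional part, due to Zheng and Yang [11]. They refine it so that the two parts take values in independent subspaces, and prove that the L-closed range property does not depend on the splitting. They then apply Robinson's theorem to the finite dimensional part.

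The error bounds can also be obtained piece by piece from a theorem of Bonnans and Shapiro [1, Theorem 2.207] (see also [5, Theorem 3.1]). The difficulty then lies in that theorem. It requires Ioffe's extension [4] of Hoffman's error bound [3], and also the closedness of linear images of polyhedra under a closed range assumption, which is proved in [5] by a minimax argument.

We prove the full equivalence without any of these results. To find a nearby solution of a linear equation in a polyhedron, we choose a point of a suitable convex set at which as many constraints as possible are active. We then solve the equation while keeping those constraints active and ignoring the others. By maximality, the solution satisfies the ignored constraints too (Lemma 2.2). For the converse, metric subregularity at one point shows that an operator between two quotient spaces is bounded below. Both arguments work for an arbitrary splitting, so no refinement and no separate proof of independence are needed.

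Several ingredients have earlier sources. Lemma 2.1 is standard, and the statement of Lemma 2.3 is from [11]. The statement of Lemma 2.2 follows from [1, Theorem 2.207]; our contribution is its proof. Maximizing the number of active constraints is the classical way to produce basic solutions in linear programming, and the convex set we use is of the kind occurring in Ekeland's principle [2]. Hoffman constants have previously been expressed as maxima over faces or active sets (cf. [6]). Combining finitely many pieces by taking the largest constant and the smallest radius is Robinson's device [7].

## 2. Preliminaries

We use the following textbook facts (cf. [8]).

- The open mapping theorem: if $T\in\mathcal L(X,Y)$ has closed range, then $T$ induces an isomorphism of $X/\ker T$ onto $T(X)$. In particular, for some $\kappa>0$, each $v\in T(X)$ has a preimage of norm at most $\kappa\|v\|$.
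- The sum of a closed subspace and a finite dimensional subspace is closed.
- The projections associated with two complementary closed subspaces of a Banach space are continuous.

**Lemma 2.1.** *Let $T\in\mathcal L(X,Y)$ and let $M$ be a closed subspace of finite codimension in $X$. Then $T(X)$ is closed if and only if $T(M)$ is closed.*

**Proof.** Since $T(X)$ is the sum of $T(M)$ and a finite dimensional subspace, it is closed if $T(M)$ is. Conversely, suppose that $T(X)$ is closed. The subspace $M+\ker T$ is the sum of $M$ and a finite dimensional subspace, so it is closed. Hence $(M+\ker T)/\ker T$ is closed in $X/\ker T$, and its image $T(M)$ under the isomorphism $X/\ker T\to T(X)$ is closed. □

The next lemma is the main step.

**Lemma 2.2.** *Let $T\in\mathcal L(X,Y)$ have closed range and let $P$ be a convex polyhedron in $X$. Then there is $\kappa>0$ such that every $y\in Y$ admits an $\varepsilon>0$ with the following property: for each $x\in P$ with $\|y-Tx\|<\varepsilon$ there is $w\in P$ such that*

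$$Tw=y\quad\text{and}\quad\|w-x\|\le\kappa\|y-Tx\|.$$

**Proof.** Write $P$ as in (1). For $J\subset\{1,\dots,m\}$ put

$$M_J:=\{u\in X:\langle x_j^*,u\rangle=0\ \ \forall j\in J\},\qquad F_J:=\{x\in X:\langle x_j^*,x\rangle=t_j\ \ \forall j\in J\}.$$

By Lemma 2.1, $T(M_J)$ is closed. So is $T(F_J)$, because $F_J$ is empty or a translate of $M_J$. There are only finitely many sets $J$. Hence the open mapping theorem gives one $\kappa>0$ such that, for all $J$, each $v\in T(M_J)$ has a preimage in $M_J$ of norm at most $\kappa\|v\|$. Given $y\in Y$, choose $\varepsilon>0$ so that $B(y,\varepsilon)$ misses every set $T(F_J)$ that does not contain $y$.

Let $x\in P$ satisfy $\|y-Tx\|<\varepsilon$. The set

$$C:=\{z\in X:\ \|z-x\|+\kappa\|y-Tz\|\le\kappa\|y-Tx\|\}$$

is convex and contains $x$. Choose $z\in C\cap P$ for which the set of active constraints

$$J:=\{j:\langle x_j^*,z\rangle=t_j\}$$

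has the largest possible number of elements. Since $z\in F_J$ and $\|y-Tz\|\le\|y-Tx\|<\varepsilon$, we have $y\in T(F_J)=Tz+T(M_J)$. Thus there is $w\in z+M_J=F_J$ with $Tw=y$ and $\|w-z\|\le\kappa\|y-Tz\|$. Then

$$\|w-x\|\le\|z-x\|+\kappa\|y-Tz\|\le\kappa\|y-Tx\|.$$

This is the required estimate, and it also shows that $w\in C$.

Suppose that $w\notin P$, and let $z'$ be the last point of the segment from $z$ to $w$ that lies in $P$. The segment is contained in $C\cap F_J$, so $z'\in C\cap P$ and all constraints in $J$ are active at $z'$. Some constraint outside $J$ is also active at $z'$, since otherwise the segment would stay in $P$ beyond $z'$. This contradicts the choice of $z$. Hence $w\in P$. □

For $G$ as in (2), let $L$ denote the common kernel of the finitely many functionals that define $P_1,\dots,P_n$. This is a closed subspace of finite codimension, and $P_i+L=P_i$ for all $i$. Therefore

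$$G(x+u)-G(x)=T_iu\quad\forall (x,u)\in P_i\times L. \tag{3}$$

A *splitting* of $G$ consists of closed subspaces $E_1,E_2$ of $X$, a subspace $\hat Y$ of $Y$, an operator $\hat T\in\mathcal L(E_1,Y)$ and a piecewise linear mapping $\hat g:E_2\to\hat Y$ such that $X=E_1\oplus E_2$, the spaces $E_2$ and $\hat Y$ are finite dimensional, and

$$G(x_1+x_2)=\hat Tx_1+\hat g(x_2)\quad\forall(x_1,x_2)\in E_1\times E_2. \tag{4}$$

The following lemma is needed only to give meaning to the definition of the L-closed range property. We include a proof for completeness.

**Lemma 2.3.** *Every piecewise linear mapping $G:X\to Y$ has a splitting.*

**Proof.** The mapping $G$ is continuous, being continuous on each of finitely many closed sets that cover $X$. For $u\in L$, the continuous mapping $x\mapsto G(x+u)-G(x)$ takes finitely many values by (3). As $X$ is connected, this mapping is constant, with value $T_1u$. Take $E_1:=L$, any algebraic complement $E_2$ of $L$, $\hat T:=T_1|_L$ and $\hat g:=G|_{E_2}$. Let $\hat Y$ be the span of all $T_i(E_2)$ and $b_i$. Then (4) holds. □

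## 3. Main results

Fix an arbitrary splitting of $G$. Following [10], we say that $G$ has the *L-closed range property* if $\hat T(E_1)$ is closed in $Y$. Statements (i)–(iv) below are those of [10, Theorem 3.3]. Statement (v) is an estimate of Robinson's type through which the proof passes. Since (ii)–(v) do not involve the splitting, the theorem also shows that (i) is independent of it.

**Theorem 3.1.** *Let $G:X\to Y$ be a piecewise linear mapping between Banach spaces. The following statements are equivalent.*

(i) *$G$ has the L-closed range property.*

(ii) *For all $y\in G(X)$ and $r>0$ there is $\kappa>0$ such that*
$$d(x,G^{-1}(y))\le\kappa\|y-G(x)\|\quad\forall x\in G^{-1}(y)+rB_X.$$

(iii) *For all $y\in G(X)$ and $r>0$ there is $\kappa>0$ such that*
$$d(x,G^{-1}(y))\le\kappa\|y-G(x)\|\quad\forall x\in rB_X.$$

(iv) *There are $x_0\in X$ and $\delta,\kappa>0$ such that*
$$d(x,G^{-1}(G(x_0)))\le\kappa\|G(x_0)-G(x)\|\quad\forall x\in B(x_0,\delta).$$

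(v) *There is $\kappa>0$ such that every $y\in Y$ admits an $\varepsilon>0$ for which*
$$d(x,G^{-1}(y))\le\kappa\|y-G(x)\|\quad\text{whenever }\|y-G(x)\|<\varepsilon.$$

**Proof.** Extend $\hat T$ to $T\in\mathcal L(X,Y)$ by setting $T=0$ on $E_2$. Then (i) says that $T(X)$ is closed, and (4) gives

$$G(x+u)-G(x)=Tu\quad\text{and}\quad G(x)-Tx\in\hat Y\qquad\forall(x,u)\in X\times E_1. \tag{5}$$

(i)⇒(v). By (3) and (5), each $T_i$ agrees with $T$ on $E_1\cap L$, a closed subspace of finite codimension in $X$. Lemma 2.1, applied to $T$ and then to $T_i$, shows that $T_i(X)$ is closed. Apply Lemma 2.2 to each pair $(T_i,P_i)$, and let $\kappa$ be the largest of the resulting constants. Given $y\in Y$, let $\varepsilon$ be the smallest of the radii obtained for the points $y-b_i$. If $\|y-G(x)\|<\varepsilon$, choose $i$ with $x\in P_i$. The lemma gives $w\in P_i$ with $G(w)=T_iw+b_i=y$ and $\|w-x\|\le\kappa\|y-G(x)\|$.

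(v)⇒(ii). Let $x\in G^{-1}(y)+rB_X$. If $\|y-G(x)\|\ge\varepsilon$, then $d(x,G^{-1}(y))\le r\le(r/\varepsilon)\|y-G(x)\|$. Otherwise (v) applies. Hence (ii) holds with the constant $\max\{\kappa,r/\varepsilon\}$.

(ii)⇒(iii)⇒(iv). For the first implication, note that $rB_X\subset G^{-1}(y)+(r+\|a\|)B_X$ for any $a\in G^{-1}(y)$. For the second, take $x_0=0$ and $y=G(0)$.

(iv)⇒(i). Let $N:=T^{-1}(\hat Y)$, a closed subspace of $X$. The second relation in (5) gives $G^{-1}(G(x_0))\subset x_0+N$. So for $u\in E_1$ with $\|u\|<\delta$, statement (iv) and the first relation in (5) yield

$$d(u,N)\le d\big(x_0+u,G^{-1}(G(x_0))\big)\le\kappa\|Tu\|.$$

The two outer terms are positively homogeneous in $u$. They are also unchanged when an element of $E_2\subset\ker T\subset N$ is added to $u$. Hence $d(u,N)\le\kappa\|Tu\|$ for all $u\in X$. Replacing $u$ by $u-v$ and taking the infimum over $v\in N$, we obtain

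$$d(u,N)\le\kappa\,d(Tu,T(N))\quad\forall u\in X.$$

The subspace $T(N)\subset\hat Y$ is finite dimensional, hence closed. The last inequality says that the operator $X/N\to Y/T(N)$ induced by $T$ is bounded below. As $X/N$ is complete, the range of this operator is closed. The preimage of that range under the quotient map $Y\to Y/T(N)$ is $T(X)$, which is therefore closed. □

We end with a description of the L-closed range property that involves no splitting.

**Corollary 3.2.** *A piecewise linear mapping $G:X\to Y$ between Banach spaces has the L-closed range property if and only if $G(X)$ is closed.*

**Proof.** Suppose that $G$ has the L-closed range property, and let $y\in\overline{G(X)}$. By Theorem 3.1(v), $d(x,G^{-1}(y))$ is finite for some $x$. Hence $y\in G(X)$.

Conversely, suppose that $G(X)$ is closed, and let $T$ be as in the preceding proof. By (5),

$$G(0)+T(X)\subset G(X)\subset T(X)+\hat Y\quad\text{and}\quad G(0)\in\hat Y.$$

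Hence $\overline{T(X)}\subset T(X)+\hat Y$, and so $T(X)+\hat Y=\overline{T(X)}+\hat Y$ is closed. This subspace is the range of the operator $(x,v)\mapsto Tx+v$ on $X\times\hat Y$. Lemma 2.1 with $M=X\times\{0\}$ now shows that $T(X)$ is closed. □
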